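# When Does Predictive Inverse Dynamics Stay on Track?

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive inverse dynamics model (PIDM) proposes future states and lets an inverse dynamics model (IDM) choose the actions that lead to them. Existing theory shows that seeing the future makes recorded actions easier to predict. It does not show that an agent executing those actions stays near the proposed future. We answer this question for unknown linear dynamics with Gaussian noise. The demonstrator must hold its intended path to some precision $\gamma$ and is otherwise arbitrary. If the IDM is a linear regression on $k$ future states, blurred during training at level $\rho\gtrsim\gamma\log k$, then PIDM follows the demonstrations with squared error $O(\rho^2)$ per state coordinate and time step, at every horizon. It needs no policy class, excitation or interaction. For time-invariant dynamics, one long demonstration suffices. The blur threshold is sharp up to a constant: below it, PIDM can diverge with infinite data and a perfect state predictor. Finally, behavior cloning can need exponentially more demonstrations to reach the same accuracy.

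## 1 Introduction

Offline imitation learning turns recorded demonstrations into a controller. Behavior cloning (BC) does so by predicting each action from what preceded it. PIDMs first predict where the system should go and then infer the action (Du et al., 2023; Tian et al., 2025; Pai et al., 2025).

Schäfer et al. (2026) asked why PIDMs can beat BC on the same data. They showed that conditioning on a future state removes part of the variance of the action. In their 3D experiment, the state predictor simply replays a training demonstration, and PIDM still wins.

Their theory concerns one-step prediction, however. In a rollout, fresh disturbances push the agent away from the predicted path, so the IDM receives pairs of present and future states that never occurred together. It must act as a feedback controller, although it was not trained as one. When does regression on demonstrations produce a stabilizing controller, and when is that controller out of reach for BC?

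In this work, we answer both questions for unknown, possibly unstable and underactuated, linear systems. First, we prove that blurring the future during training makes the IDM a good tracking controller. The number of demonstrations is logarithmic in the horizon and does not depend on the demonstrator's complexity or on the conditioning of the data. Errors of the state predictor are amplified by at most a universal constant.

Second, we determine how much blur is needed. Without blur, the error can grow exponentially even when the one-step variance reduction is nearly total. With lookahead $k$, the worst-case threshold is $\Theta(\gamma\log k)$.

Third, we compare PIDM with all learners that do not look at future states. They pay for the variety of the demonstrator's intentions, while PIDM pays only for its sensitivity to disturbances.

## 2 Related Work

**PIDMs.** Besides Schäfer et al. (2026), Morin et al. (2026) bound the policy's divergence from the expert by the IDM's error, given the true conditional state predictor. Yu (2026) shows that PIDM and BC coincide when both are exact and the future is resampled from its conditional law. We assume no realizability and analyze the IDM away from the data. Pai et al. (2025) train their IDM on noised futures and find that high noise works well, so the practice we study is not new. Its equivalence to a ridge penalty is classical (Bishop, 1995).

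**Hindsight conditioning.** Conditioning on outcomes confuses luck with skill in stochastic environments (Levine, 2018; Paster et al., 2022; Brandfonbrener et al., 2022). It is also classical that exactly inverting a non-minimum-phase system is unstable. We quantify the blur that prevents such failures.

**BC and compounding error.** Foster et al. (2024) give horizon-free bounds in terms of a class containing the expert. In continuous control, errors can compound exponentially (Simchowitz et al., 2025). Remedies use an oracle for stabilizing gains (Block et al., 2023), or open-loop stability or noise injected during data collection (Zhang et al., 2025). Those works allow nonlinear dynamics. We treat linear dynamics and obtain the gains from the demonstrations as they are.

**Data-driven control.** Writing a new trajectory as a linear combination of recorded ones goes back to Willems et al. (2005). Regularized and causal controllers built on this idea typically assume persistent excitation (Coulson et al., 2019; Sader et al., 2023). Van Waarde et al. (2020) showed that control can require less than identification. Sultangazin et al. (2022) combine demonstrations for feedback-linearizable systems, and Jang et al. (2026) give verifiable guarantees for learned inverse models. Our proof borrows the linear-combination viewpoint, the dyadic method for triangular truncation (see Kwapień and Pełczyński, 1970), and a restart argument familiar from predictive control (Grüne, 2009).

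## 3 Preliminaries

**Problem setting.** States $s_t\in\mathbb R^d$ and actions $a_t\in\mathbb R^m$ follow

$$s_t=A_ts_{t-1}+B_ta_{t-1}+G_t\varepsilon_t,\qquad t=1,\dots,H. \tag{1}$$

Here $s_0$ is fixed and the $\varepsilon_t$ are independent standard Gaussian vectors. All matrices are unknown. Each $G_t$ has full column rank and may have fewer than $d$ columns.

The demonstrator has private randomness $Z$, independent of the noise. Its action $a_t$ is any measurable function of $Z$ and the history. Write $\mathcal F_t=\sigma(Z,\varepsilon_1,\dots,\varepsilon_t)$ and $\mathcal F_{-1}=\mathcal F_0$. The learner sees the states and actions of $n$ independent demonstrations, indexed by superscripts.

**BC.** A learner is *future-blind* if its action at time $t$ depends only on its own history, its own randomness, and the demonstrations up to and including $a_t$. This includes per-step BC with any function class, with or without memory or retrieval.

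**PIDM.** Fix a lookahead $k$ and a blur level $\rho$. The window starting at time $u$ has length $k_u=\min(k,H-u)$ and states $y_u=(s_{u+1},\dots,s_{u+k_u})$. For $0\le j<k_u$, let

$$h_{u,j}=(s_u,a_u,\dots,s_{u+j}),\qquad y_{u,>j}=(s_{u+j+1},\dots,s_{u+k_u}).$$

The IDM $(K_{u,j},\Theta_{u,j})$ is any minimizer of

$$\frac1n\sum_{i=1}^n\big|a^i_{u+j}-Kh^i_{u,j}-\Theta y^i_{u,>j}\big|^2+\rho^2\|\Theta\|_F^2. \tag{2}$$

This is the usual squared IDM loss with $\mathcal N(0,\rho^2I)$ noise added to the future states.

Before the episode, the state predictor draws a *plan* $p=(p_1,\dots,p_H)$, which need not be feasible. The *replay predictor* sets $p=s^I$, where $I$ is uniform on $\{1,\dots,n\}$. In window $u$ the agent plays

$$\hat a_{u+j}=K_{u,j}\hat h_{u,j}+\Theta_{u,j}(p_{u+j+1},\dots,p_{u+k_u}).$$

We consider two schedules:

- *Single window:* $k=H$, and window $0$ is run to the end.
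- *Restarts:* each window is run for an independent number of steps, uniform on $\{1,\dots,k\}$. The next window then begins with the same plan.

**Notation.** Hats mark the rollout. For random paths,

$$\mathrm{Err}(x,x')=\frac1H\,\mathbb E\sum_{t=1}^H|x_t-x'_t|^2.$$

A *cost* is a function from state paths to $[0,1]$ that is 1-Lipschitz in root-mean-square distance. It is unknown to the learner. *Regret* is the learner's expected cost, averaged also over the data, minus the demonstrator's. We write $L=\lceil\log_2(k+1)\rceil$. The letters $C,c$ denote positive universal constants.

## 4 Theoretical Analysis

We first give the closed-loop guarantee, then show that its blur condition is necessary, and then compare with BC. The proofs are in Appendix A.

### 4.1 Closed-Loop Tracking

We make one assumption about the demonstrator.

**Assumption 1 (Precision).** For every window $u$ there is an $\mathcal F_{u-1}$-measurable *intended path* $z_u$ such that, for all $\theta$,

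$$\mathbb E\big[e^{\theta^\top(y_u-z_u)}\mid\mathcal F_{u-1}\big]\le e^{\gamma^2|\theta|^2/2}.$$

Intended paths are unobserved. They may be multimodal, heavy-tailed, confined to a subspace, and revised during the episode. By Gaussian concentration, the assumption holds for every $k$ if, for each value of $Z$, the state path is a $\gamma$-Lipschitz function of the noise sequence. It also allows discontinuous and non-Markov demonstrators.

**Theorem 1.** *Let Assumption 1 hold, and let*

$$\rho\ge C\gamma L,\qquad n\ge CL^2\big(k(d+m)+\log(H/\delta)\big).$$

*Use either a single window or restarts. For restarts, assume $G_tG_t^\top\succeq\sigma^2I$ for all $t$ and $k\ge128\rho^2/\sigma^2$. With probability at least $1-\delta$ over the data, every random plan $p$, coupled with $I$ in any way, satisfies*

$$\mathrm{Err}(\hat s,s^I)\le384\,\rho^2d+288\,\mathrm{Err}(p,s^I).$$

*In particular, the replay predictor has regret at most $20\rho\sqrt d+\delta$ for every cost.*

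When the same $\gamma$ works for all $k$, one can take $k=\tilde O(\gamma^2/\sigma^2)$. Then $\tilde O((d+m)\gamma^2/\sigma^2+\log(H/\delta))$ demonstrations give error $\tilde O(\gamma^2d)$, where $\tilde O$ hides only logarithms of $\gamma/\sigma$.

The theorem does not require the dynamics to be identifiable from the data. If an action is a linear function of the window's history, (2) ignores the future and reduces to BC. Where actions vary, that variation teaches the IDM to steer. Schäfer et al. (2026) observed this division in their learned policies.

The plan can also come from a model trained on action-free data. No support or density-ratio condition is needed.

**Corollary 1.** *Under the conditions of Theorem 1, let the plan be coupled with a demonstration $s^\circ$ that is independent of the training data. There is an event $\mathcal E$ of probability at least $1-\delta-16dH/n$ such that*

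$$\frac1H\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t|\hat s_t-s_t^\circ|^2\Big]\le640\,\rho^2d+288\,\mathrm{Err}(p,s^\circ).$$

*Here probability and expectation include the training data.*

For time-invariant dynamics, the windows of one demonstration can be pooled.

**Theorem 2.** *Let $(A_t,B_t,G_t)=(A,B,G)$ with $\|A\|,\|B\|\le M$ and $GG^\top\succeq\sigma^2I$. Observe one demonstration $s$ of length $H+k$ that satisfies Assumption 1 and $\mathbb E|s_t|^2,\mathbb E|a_t|^2\le X^2$. Fit (2) on its $H$ length-$k$ windows starting at $0,\dots,H-1$, with the extra penalty $\lambda^2(\|K\|_F^2+\|\Theta\|_F^2)$, where $\lambda=\sigma/(16L(1+2M))$. Suppose*

$$\rho\ge C\gamma L,\qquad k\ge128\rho^2/\sigma^2,\qquad H\ge CL^2k^2(d+m)\log\frac{kX}{\lambda\delta}.$$

*Then, with probability at least $1-\delta$, replay with restarts gives $\mathrm{Err}(\hat s,s)\le C\rho^2d$.*

### 4.2 The Blur Threshold

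The next result uses the population version of (2), and its plan is an independent demonstration. Estimation and prediction errors are therefore absent.

**Theorem 3.**

*(a) For every $0<\sigma\le1/2$ there is a time-invariant instance with $d=2$, $m=1$, $A^2=0$, $G=\sigma I$ and $\gamma\le6\sigma$ on which $\rho=0$ gives*

$$\mathrm{Err}(\hat s,p)\ge\sigma^22^{H-1}/H$$

*for every lookahead and both schedules.*

*(b) For every $\rho>0$ and all sufficiently large $H$, there is an instance with $d\le2H$, $m=1$ and $\rho\ge\gamma\ln(H)/45$ on which the single window gives*

$$\mathrm{Err}(\hat s,p)\ge\rho^22^{\sqrt H}.$$

In (a), the next state explains at least $80\%$ of the action variance, and BC only has to learn a standard Gaussian. A large one-step gap thus does not imply good control.

Part (b) matches Theorem 1. Changing $\rho/(\gamma\log H)$ by a constant factor moves the worst-case error from $O(\rho^2d)$ to at least $\rho^22^{\sqrt H}$.

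### 4.3 Comparison with BC

Let $z=\mathbb E[(s_1,\dots,s_H)\mid Z]$. Define the demonstrator's *spread* as $\big(\mathbb E|z-\mathbb Ez|^2/(dH)\big)^{1/2}$.

**Theorem 4.**

*(a) Let $d\ge C$, $n\le2^d$, $\gamma>0$ and $0<R\le1$. For every future-blind learner there are an instance with $H=2$, $m=d$, precision $\gamma$ and spread at most $R$, and a cost, with regret at least $cR/\sqrt n-\gamma\sqrt d$.*

*(b) Let Assumption 1 and the sample size condition of Theorem 1 hold with $k=H$. There is a future-blind learner whose regret, whenever the spread is at most $R$, is at most*

$$C\gamma\sqrt d+CLdR\sqrt{H\big(H(d+m)+\log(H/\delta)\big)/n}+\delta.$$

In (a), the learner sees every state–action pair in the data. It needs $\Omega(\min\{2^d,R^2/(\gamma^2d)\})$ demonstrations to reach regret $O(\gamma\sqrt d)$, whereas PIDM needs $O(d+\log(1/\gamma))$. For $R=1$ and $\gamma=2^{-d/2}$, the gap is exponential. By (b), the gap is at most polynomial in $d$, $m$ and $H$ when $R$ is comparable to $\gamma$. PIDM's large gains therefore come from demonstrators that are *varied but precise*.

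The remaining error of PIDM cannot be removed in general.

**Theorem 5.** *Let $d\ge C$ be even, $n\le2^{d/8}$ and $0<\gamma\le d^{-1/2}$. For every learner, even one that knows the dynamics, there are an instance with $H=2$, $m=d$ and precision $\gamma$, and a cost, with regret at least $c\gamma\sqrt d$.*

## 5 Conclusion

In linear systems, regressing actions on blurred futures turns any precise demonstrator's data into a tracking controller. The blur hides the demonstrator's disturbances while leaving its intentions visible, and $\gamma\log k$ is the right worst-case amount.

The analysis has limits. It assumes linear dynamics, Gaussian disturbances and observed states. The IDM sees a window of states, and its tuning uses bounds on $\gamma$ and $\sigma$ (and on $M$ in Theorem 2). The instance in Theorem 3(b) has dimension growing with the horizon. We prove nothing about neural IDMs in nonlinear environments and report no experiments.

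## A Proofs

### A.1 Notation

For a tuple $x=(x_1,\dots,x_r)$ of vectors in a Euclidean space, write $\alpha\cdot x=\sum_l\alpha_lx_l$ and $\langle x,v\rangle=(\langle x_l,v\rangle)_l$. Let $P_V$ be the orthogonal projection onto $V$.

Given $N$ training windows, each scalar variable is a vector in the *data space* $\mathbb R^N$, with inner product $\frac1N\sum_ix^iy^i$. The vector $\chi_i=Ne_i$ evaluates variables on window $i$, and the vectors $\chi_i/\sqrt N$ are orthonormal.

We use four standard facts.

- **(F0)** If $\|\alpha\cdot x\|\ge c|\alpha|$ for all $\alpha$, then for every $b$ some $v=\alpha\cdot x$ has $\langle x,v\rangle=b$, $\|v\|\le|b|/c$ and $|\alpha|\le|b|/c^2$. This follows by inverting the Gram matrix.
- **(F1)** An $N\times r$ standard Gaussian matrix $Y$ satisfies $\big||Y\alpha|-\sqrt N\big|\le\sqrt r+t$ for all unit $\alpha$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
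- **(F2)** If $Y$ is $N\times r$ and $v^\top Y\alpha$ is $\gamma$-sub-Gaussian for all unit $v,\alpha$, then $\|Y\|\le C\gamma(\sqrt N+\sqrt r+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, proof of Theorem 4.4.5).
- **(F3)** Let $x_i$ be predictable and $\eta_i$ be adapted and conditionally standard Gaussian. Let $V=V_0+\sum x_ix_i^\top$ with $V_0\succ0$ fixed. With probability at least $1-\delta$, $|\sum x_i\eta_i|^2_{V^{-1}}\le\log(\det V/\det V_0)+2\log(1/\delta)$ (Abbasi-Yadkori et al., 2011, Theorem 1).

Throughout, $q=(k+1)(d+m)$.

### A.2 A Deterministic Bound for One Window

Index time from the start of the window. We write its length as $k$; shorter windows are handled identically.

Let $\mathcal H_0$ be a Euclidean space containing tuples $s_j,a_j,\varepsilon_j$ that satisfy (1), and a tuple $z$. Put $y=(s_1,\dots,s_k)$, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$, $D=y-z$ and $f=s_0-G_0\varepsilon_0$. Adjoin an orthonormal tuple $\xi\perp\mathcal H_0$, and let $g=y+\rho\xi$.

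Let $(K_j,\Theta_j)$ minimize the total squared norm of

$$r_j=a_j-K_jh_j-\Theta_jg_{>j}.$$

When $\mathcal H_0$ is the data space, this is exactly (2).

Define $V_j=\operatorname{span}(h_j,a_j,z_{>j})$ for $0\le j<k$, and $V_{-1}=\operatorname{span}(f,z)$. Consider these conditions, for all coefficient vectors $\alpha$:

- **(E1)** Both $\|\alpha\cdot\varepsilon\|$ and $\|\alpha\cdot\varepsilon_0\|$ lie in $[\frac34|\alpha|,2|\alpha|]$.
- **(E2)** $\|\alpha\cdot D\|\le\rho|\alpha|/(32L)$.
- **(E3)** $\|P_{V_j}(\alpha\cdot\varepsilon_{>j})\|\le|\alpha|/(8L)$ for $0\le j<k$, and $\|P_{V_{-1}}(\alpha\cdot\varepsilon_0)\|\le|\alpha|/(8L)$.

Let $P$ project onto $\operatorname{span}(s_0,g)$.

**Lemma 1.** *Assume (E1)–(E3) and $G_0G_0^\top\succeq\sigma^2I$. For $v^\circ\in\mathcal H_0$, put $s^\circ=\langle s_0,v^\circ\rangle$, $y^\circ=\langle y,v^\circ\rangle$ and $\ell=\|Pv^\circ\|$. Run the whole window from any $\hat s_0$, with any plan $p$ and any noise $\hat\varepsilon$. Then*

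$$|\hat y-y^\circ|^2\le16\rho^2\ell^2+16\rho^2|\hat\varepsilon|^2+36|p-y^\circ|^2+\frac{64\rho^2}{\sigma^2}|\hat s_0-s^\circ|^2. \tag{3}$$

*If $\hat s_0=s^\circ$, the conditions on $\varepsilon_0$ and $G_0$ are unnecessary and the last term is absent.*

*Proof.* The idea is to represent the rollout as evaluation against a short vector $v$.

**Step 1: blur hides future noise.** Let $D'$ be $D$ with its blocks of index at most $j$ set to zero. Put $W_j=V_j+\operatorname{span}(D'+\rho\xi)$. A unit vector $w\in W_j$ has the form $v+\beta\cdot D'+\rho\beta\cdot\xi$, with $v\in V_j$ and $|\beta|\le1/\rho$. For $x\in\mathcal H_0$, (E2) gives

$$\langle w,x\rangle=\langle w,P_{V_j}x\rangle+\langle\beta\cdot D',(I-P_{V_j})x\rangle\le\|P_{V_j}x\|+\frac{\|x\|}{32L}.$$

For $j\ge0$, the space $F_j=\operatorname{span}(h_j,a_j,g)$ lies in $W_j$. Hence (E1) and (E3) give

$$\|P_{F_j}(\alpha\cdot\varepsilon_{>j})\|\le|\alpha|/(4L). \tag{4}$$

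Likewise $\|P_{W_{-1}}(\alpha\cdot\varepsilon_0)\|\le|\alpha|/4$. Since $W_{-1}$ contains $f$ and $g$,

$$\operatorname{dist}(\alpha\cdot s_0,\operatorname{span}g)\ge\tfrac12|G_0^\top\alpha|\ge\tfrac\sigma2|\alpha|. \tag{5}$$

**Step 2: the noise is nearly orthogonal to all residuals.** The normal equations give $r_j\perp(h_j,g_{>j})$. Also $r_j\perp\xi_{\le j}$, so $r_j\perp(h_j,g)$.

Set $U_0=F_0$ and $U_j=\operatorname{span}(r_j)$ for $1\le j<k$. These spaces are mutually orthogonal, and $U_j\subseteq F_j$. Let $U$ be their sum. By (1) and the full column rank of $G_l$, the tuple $\varepsilon_l$ lies in $\operatorname{span}(h_j)$ for $1\le l\le j$. Therefore

$$P_U(\alpha\cdot\varepsilon)=\sum_{0\le j<l\le k}P_{U_j}(\alpha_l\cdot\varepsilon_l).$$

Group the pairs $(j,l)$ by the highest binary digit in which they differ. There are at most $L$ groups. Each is a union of rectangles $J\times J'$, where $J$ precedes $J'$. Within a group the sets $J$ are disjoint, and so are the sets $J'$.

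Applying (4) at $\max J$, a rectangle contributes a vector of norm at most $|\alpha_{J'}|/(4L)$. Contributions within a group are orthogonal, so each group has norm at most $|\alpha|/(4L)$. Thus

$$\|P_U(\alpha\cdot\varepsilon)\|\le\tfrac14|\alpha|,\qquad\|(I-P_U)(\alpha\cdot\varepsilon)\|\ge\tfrac12|\alpha|. \tag{6}$$

**Step 3: construct $v$.** By (5) and (F0), some $v_e\in\operatorname{span}(s_0,g)$ satisfies $v_e\perp g$, $\langle s_0,v_e\rangle=\hat s_0-s^\circ$ and $\|v_e\|\le2|\hat s_0-s^\circ|/\sigma$. If $\hat s_0=s^\circ$, take $v_e=0$. Put

$$v_1=Pv^\circ+v_e+\rho^{-1}P\big((p-y^\circ)\cdot\xi\big).$$

Then $v_1\in U$, $\langle s_0,v_1\rangle=\hat s_0$, $\langle g,v_1\rangle=p$, and $v_1\perp r_j$ for every $j$. By (6), $|\langle\varepsilon,v_1\rangle|\le\|v_1\|/4$.

By (6) and (F0), some $v_2\perp U$ satisfies $\langle\varepsilon,v_1+v_2\rangle=\hat\varepsilon$ and $\|v_2\|\le2|\hat\varepsilon|+\|v_1\|/2$. Let $v=v_1+v_2$.

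**Step 4: $v$ represents the rollout.** Since $\langle r_j,v\rangle=0$ and $\langle g,v\rangle=p$,

$$\langle a_j,v\rangle=K_j\langle h_j,v\rangle+\Theta_jp_{>j}.$$

The values $\langle s_j,v\rangle$ and $\langle a_j,v\rangle$ also obey (1), with noise $\hat\varepsilon$ and initial state $\hat s_0$. By induction they equal the rollout. Hence $p-\hat y=\rho\langle\xi,v\rangle$, and

$$|\hat y-y^\circ|\le|p-y^\circ|+\rho\|v\|\le2\rho\ell+2\rho|\hat\varepsilon|+3|p-y^\circ|+\frac{4\rho}\sigma|\hat s_0-s^\circ|.$$

Cauchy–Schwarz gives (3). ∎

For the training windows, write $\ell_i=\|P\chi_i\|$. Orthonormality gives

$$\frac1N\sum_i\ell_i^2\le\operatorname{rank}P\le(k+1)d. \tag{7}$$

### A.3 Proof of Theorem 1

**The conditions hold.** Fix a window $u$, and take $\mathcal H_0$ to be its data space. Condition (E1) follows from (F1). Assumption 1, independence and (F2) give $\|\alpha\cdot D\|\le C\gamma|\alpha|$, which implies (E2).

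The space $V_j$ has dimension at most $q$ and is determined by the $\mathcal F_{u+j}$-information of the demonstrations. Later noise is independent of it. Conditioning on $V_j$ and applying (F1), the projections in (E3) have norm at most $(2\sqrt q+t)|\alpha|/\sqrt n$.

Take $t^2=C\log(2Hk/\delta)$ and a union bound over $u$ and $j$. All conditions then hold with probability at least $1-\delta$. For $u=0$, those on $\varepsilon_0$ are not needed. Fix such data.

For a single window, (3) with $v^\circ=\chi_I$ and (7) prove the claim.

**Restarts.** Let $\pi_u$ be the probability that a window starts at $u$. Then $\pi_0=1$ and $\pi_u=\frac1k\sum_{j=1}^k\pi_{u-j}$, with zero at negative indices. Thus $\pi_u=k^{-1}(1+1/k)^{u-1}\le e/k$ for $1\le u\le k$. Averaging extends the bound $\pi_u\le e/k$ to all $u\ge1$. Each time step is therefore covered by windows of total weight at most $4$.

For each window that starts, consider the squared tracking error it would accumulate if run to its end. Let $S$ be the expected sum of these quantities. It bounds $H\,\mathrm{Err}(\hat s,s^I)$. We may assume $\mathrm{Err}(p,s^I)<\infty$, and then $S$ is finite by at most $H$ applications of (3).

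The restart time is uniform and independent of this full run. So the expected squared initial error of the next window is at most $1/k$ times the full run's error. Summing (3) and using (7),

$$S\le\frac{64\rho^2}{\sigma^2k}S+16\rho^2(8dH)+16\rho^2(4dH)+144H\,\mathrm{Err}(p,s^I).$$

The first coefficient is at most $1/2$, which gives the stated bound.

Unconditionally, $s^I$ has the demonstrator's law. The regret bound follows from the Lipschitz property and Jensen's inequality. ∎

### A.4 Proof of Corollary 1

For window $u$, form the matrix whose $n+1$ rows are the vectors $(s_u,y_u)$ of the training demonstrations and, last, of $s^\circ$. Let $\Pi$ project onto its column space, and put $\tau=\Pi_{n+1,n+1}$. Exchangeability gives $\mathbb E\tau\le(k_u+1)d/(n+1)$.

Call the window *good* if $\tau\le1/2$. In that case the last row is a combination of the others, with coefficients $c_i=\Pi_{n+1,i}/(1-\tau)$ and $|c|^2=\tau/(1-\tau)$. Taking $v^\circ=\sum_ic_i\chi_i$ gives $\ell^2\le2n\tau$. Hence $\mathbb E[\ell^2\mathbf 1_{\rm good}]\le2(k_u+1)d$.

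By Markov's inequality, some started window is bad with probability at most $\sum_u2\pi_u(k_u+1)d/n\le16dH/n$.

Let $\mathcal E$ be the event that (E1)–(E3) hold and all started windows are good. Repeat A.3 on the event that (E1)–(E3) hold, counting only windows before the first bad one. The only change is that the $\ell^2$ term doubles. ∎

### A.5 Proof of Theorem 2

Use the data space of the $N=H$ windows, setting $\varepsilon_0=0$ in the first window. Adjoin orthonormal tuples $\omega^s_j,\omega^a_j$ to form $\mathcal H_0$. Define

$$\tilde s_j=s_j+\lambda\omega^s_j,\qquad\tilde a_j=a_j+\lambda\omega^a_j,\qquad\tilde z_j=z_j+\lambda\omega^s_j.$$

Set $\tilde\varepsilon_0=\varepsilon_0$ and, for $j\ge1$,

$$\tilde\varepsilon_j=\varepsilon_j+\lambda G^{-1}\big(\omega^s_j-A\omega^s_{j-1}-B\omega^a_{j-1}\big).$$

These tuples satisfy (1), and their regression in A.2 is the penalized regression of the theorem. Evaluations against $\chi_u$ are unchanged, as is $D$. The vector $\alpha\cdot(\tilde\varepsilon-\varepsilon)$ is orthogonal to the data space and has norm at most $|\alpha|/(16L)$.

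Split the windows by their starting time modulo $k+1$. Within a class, the noise blocks are disjoint. Applying (F1) to each class and adding the Gram matrices gives (E1). Within a class, Assumption 1 can also be applied successively, since each deviation is known by the conditioning time of the next window. Thus (F2) applies to each class and gives (E2).

For (E3), fix $j\ge0$ and a unit $\alpha$. Let $x_u$ and $\eta_u$ be the values of $(h_j,a_j,z_{>j})$ and $\alpha\cdot\varepsilon_{>j}$ on window $u$. For $j=-1$, use $(f,z)$ and $\alpha\cdot\varepsilon_0$ instead, and omit $u=0$ from the last sum below, since $\eta_0=0$. Then

$$\|P_{\tilde V_j}\eta\|^2=\frac1H\Big|\sum_ux_u\eta_u\Big|^2_{(H\lambda^2I+\sum_ux_ux_u^\top)^{-1}}
\le\frac1H\sum_{\text{classes }Q}\Big|\sum_{u\in Q}x_u\eta_u\Big|^2_{(\frac{H\lambda^2}{k+1}I+\sum_{u\in Q}x_ux_u^\top)^{-1}}.$$

The inequality is the subadditivity of $(b,V)\mapsto b^\top V^{-1}b$.

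Fact (F3) applies within each class. Indeed, $x_u$ is $\mathcal F_{u+j}$-measurable, while $\eta_u$ is independent of $\mathcal F_{u+j}$ and is $\mathcal F_{u+k}$-measurable.

Both $f$ and $z$ are conditional means of states, so $\mathbb E|x_u|^2\le(2k+1)X^2$. Markov's inequality then bounds all the log-determinant ratios by $Cq\log(kX/(\lambda\delta))$. Take a union bound over $j$, the classes, and a $1/2$-net of at most $5^{kd}$ vectors $\alpha$. For all unit $\alpha$,

$$\|P_{\tilde V_j}\eta\|^2\le\frac{Ckq}H\log\frac{kX}{\lambda\delta}\le\frac1{(16L)^2}.$$

Adding the perturbation $\tilde\varepsilon-\varepsilon$ proves (E3).

Finally, $\ell_0^2\le\|\chi_0\|^2=H$. By (7),

$$\sum_u\pi_u\ell_u^2\le H+\frac ekH(k+1)d\le7dH.$$

The restart argument of A.3 now applies, with full windows ending by time $H+k\le2H$. ∎

### A.6 Proof of Theorem 3

**(a)** Let $s_0=0$, $B=e_1$ and

$$A=\begin{pmatrix}-2&-4\\1&2\end{pmatrix}.$$

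The demonstrator plays independent standard Gaussian actions, included in $Z$. Since $A^2=0$ and $\|A\|=5$, we have $\gamma\le6\sigma$.

The pairs $(a_t,s_{t+1}-As_t)$ are independent across time. So for every window the IDM is

$$\hat a_t=\vartheta\,e_1^\top(p_{t+1}-A\hat s_t),\qquad\vartheta=(1+\sigma^2)^{-1}\ge4/5.$$

The closed-loop matrix $F=(I-\vartheta e_1e_1^\top)A$ has determinant $0$ and trace $2\vartheta$. The noise $\hat\varepsilon_1$ is independent of the plan and the other noise. Its contribution to $\mathbb E|\hat s_H-p_H|^2$ is

$$\sigma^2\|F^{H-1}\|_F^2\ge\sigma^2(2\vartheta)^{2(H-1)}\ge\sigma^22^{H-1}.$$

**(b)** We choose the posterior given the blurred path first, and then build a system that has it.

Let $T=H-1$, and let $\nu$ be the largest odd integer with $\nu^2\le T-1$. Put $\theta=\pi/\ln\nu$, and take $H$ large enough that $\theta\le1/10$. Let $b^2=1+30\theta^2$. On the complex unit disk, define

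$$\varphi(w)=\log\frac{1+w}{1-w},\qquad
\Phi(w)=\begin{pmatrix}\cos\theta\varphi(w)&-\sin\theta\varphi(w)\\ \sin\theta\varphi(w)&\cos\theta\varphi(w)\end{pmatrix}\begin{pmatrix}2&0\\0&b\end{pmatrix}.$$

Put $x=2\theta\operatorname{Im}\varphi(w)$, so $|x|\le\pi\theta$. The matrix $\Phi^*\Phi$ has diagonal entries $4\cosh x$ and $b^2\cosh x$, and off-diagonal modulus $2b|\sinh x|$. We have

$$\Big(\cosh x-\frac12\Big)\Big(\cosh x-\frac{1+\theta^2}{b^2}\Big)\ge\frac{29\theta^2}{2.6}\ge(3.2\theta)^2\ge\sinh^2x.$$

It follows that

$$\Phi^*\Phi\succeq\operatorname{diag}(2,1+\theta^2),\qquad|\Phi e_2|^2\le b^2(1+5\theta^2)\le1+49\theta^2. \tag{8}$$

Let $\Phi_T$ be the $2T\times2T$ block lower-triangular Toeplitz matrix of the Taylor coefficients of $\Phi$. It is real, and it is lower triangular because $\Phi(0)$ is diagonal. Such finite sections respect products and inverses, and their norm is at most the supremum norm of the symbol. Apply this to $\operatorname{diag}(2,1+\theta^2)^{1/2}\Phi^{-1}$ and to $\Phi e_2$. By (8),

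$$Q:=\Phi_T^\top\Phi_T-I\succeq\operatorname{diag}(1,\theta^2,\dots,1,\theta^2), \tag{9}$$

and the submatrix of $Q$ on the even coordinates has norm at most $49\theta^2$.

*The system.* Let $d=2T$, $s_0=0$ and $\eta^2=\rho^2\theta^2/T$. For $t\le T$, set

$$s_t=s_{t-1}+\eta(e_{2t-1}a_{t-1}+e_{2t}\varepsilon_t).$$

With $\zeta=(a_0,\varepsilon_1,\dots,a_{T-1},\varepsilon_T)$, we have $s_T=\eta\zeta$ and $\sum_{t\le T}|s_t|^2=\zeta^\top W\zeta$, where $W\preceq\rho^2\theta^2I\preceq\rho^2Q$. Let the last step be $s_H=\eta^{-1}(\rho^2Q-W)^{1/2}s_T$. The state path is then $\Psi\zeta$ for a matrix with $\Psi^\top\Psi=\rho^2Q$.

The demonstrator again plays independent standard Gaussian actions. Its precision satisfies $\gamma\le7\theta\rho\le45\rho/\ln H$ for large $H$.

*The IDM.* Given the blurred path $g$, the vector $\zeta$ is Gaussian with precision matrix $I+Q=\Phi_T^\top\Phi_T$ and a mean $\mu(g)$ linear in $g$. Since $\Phi_T$ is lower triangular, playing the conditional mean of each action sets the odd coordinates of $\Phi_T(\hat\zeta-\mu(p))$ to zero.

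The first row of $\Phi$ is $(2\cos\theta\varphi,-b\sin\theta\varphi)$. Hence $\hat a$ is a function of the plan plus $b/2$ times the convolution of $\hat\varepsilon$ with the Taylor coefficients $c_t$ of $\tan\theta\varphi$. By (9) and the independence of $\hat\varepsilon$ from the plan,

$$H\,\mathrm{Err}(\hat s,p)\ge\frac{\rho^2}4\sum_{t<T}c_t^2\ge\frac{\rho^2}{4T}\Big(\sum_{t<T}c_t\Big)^2.$$

*Growth.* The expansion $\tan x=\sum_{j\ge1\text{ odd}}8x/(j^2\pi^2-4x^2)$ shows that $\tan$ has nonnegative Taylor coefficients. It also shows that the coefficient of $x^\nu$ is at least $(2/\pi)^\nu$.

The series $\varphi(w)=2\sum_{j\text{ odd}}w^j/j$ has nonnegative coefficients, and those of degree at most $\nu$ sum to at least $\ln\nu$. Since $\nu^2<T$,

$$\sum_{t<T}c_t\ge\Big(\frac{2\theta\ln\nu}\pi\Big)^\nu=2^\nu.$$

Finally, $4^\nu/(4TH)\ge2^{\sqrt H}$ for large $H$. ∎

### A.7 Proof of Theorem 4

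**(a)** Put $r=R/3$, $\kappa=r/(4\sqrt{nd})$, $\mu=\kappa/\gamma$ and $\tau=\kappa\sqrt d/10=R/(120\sqrt n)$. Draw a uniform sign $b$ and a codebook of $10\cdot4^d$ independent $\mathcal N(0,r^2I)$ vectors. The dynamics are

$$s_1=\gamma\varepsilon_1,\qquad s_2=\mu s_1+ba_1+\gamma\varepsilon_2.$$

The demonstrator picks a uniform codeword $Z$ and plays $a_0=0$, $a_1=b(Z-\mu s_1)$. Its precision is $\gamma$. The cost is $\min\{1,\operatorname{dist}(s_2,\text{codebook})\}/\sqrt2$, so the demonstrator's expected cost is at most $\gamma\sqrt d$.

Bounding density times volume shows that a Gaussian with covariance at least $\kappa^2I$ lands in a fixed ball of radius $\tau$ with probability at most $(\sqrt e/10)^d\le6^{-d}$.

With probability at least $0.95$, the demonstrations use distinct codewords. Condition on this. The observed pairs are then independent, with $a_1\mid s_1\sim\mathcal N(-b\mu s_1,r^2I)$. The KL divergence between the data laws for the two signs is $2nd\kappa^2/r^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

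Let $w=\mu\hat s_1+\gamma\hat\varepsilon_2$. Define $E_\pm$ as the event that, for some $i$,

$$|w-\mu s_1^i\pm(\hat a_1-a_1^i)|\le\tau.$$

Under sign $b$, the event $E_b$ says that $\hat s_2$ is within $\tau$ of a demonstrated codeword.

If both events occur, adding the two vectors places $w$ within $\tau$ of one of $n^2$ points determined by the data. This has probability at most $n^26^{-d}$. Therefore

$$\Pr(E_b)\le\tfrac12\big(1+\tfrac14+n^26^{-d}\big).$$

The other codewords are independent of $\hat s_2$. Some of them is within $\tau$ of it with probability at most $10(2/3)^d$. Also, some codeword has norm above $R\sqrt d$ with probability at most $10\cdot4^de^{-2d}$.

For large $d$, with probability at least $1/4$, all codewords have norm at most $R\sqrt d$ and the learner misses all of them by more than $\tau$. Hence some fixed sign and some such codebook give miss probability at least $1/4$. This instance has spread at most $R$ and the claimed regret.

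**(b)** Regress $a_t$ on $(1,h_t)$ by least squares, and let $K_t$ be the slope. Play

$$\hat a_t=a_t^I+K_t(\hat h_t-h_t^I).$$

This learner is future-blind. Let $\kappa=C\sqrt{(q+\log(H/\delta))/n}\le1/(4L)$.

As in A.3, with probability at least $1-\delta$ the following hold: (E1) for $\varepsilon$, the bound $\|\alpha\cdot D\|\le C\gamma|\alpha|$, and the bound $\kappa|\alpha|$ on the projection of $\alpha\cdot\varepsilon_{>j}$ onto $\operatorname{span}(1,h_j,a_j,z)$.

Step 2 of Lemma 1, with the constant $1$ in place of $g$, gives $\|P_U(\alpha\cdot\varepsilon)\|\le L\kappa|\alpha|$. By (F0), choose $v=(I-P_U)(\alpha\cdot\varepsilon)$ with $\langle\varepsilon,v\rangle=\hat\varepsilon-\varepsilon^I$ and $|\alpha|\le4|\hat\varepsilon-\varepsilon^I|$.

The vector $v$ is orthogonal to $1$ and to all residuals. Induction as in Step 4 gives

$$\hat y-y^I=\langle y,v\rangle=\langle D,v\rangle+\langle z-\bar z,v\rangle,$$

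where $\bar z$ is the sample mean. The projection of $v$ onto $\operatorname{span}(1,z)$ has norm at most $(1+L)\kappa|\alpha|$. Therefore

$$|\hat y-y^I|\le C(\gamma+L\kappa\hat R)\,|\hat\varepsilon-\varepsilon^I|,\qquad\hat R^2=\frac1n\sum_i|z^i-\bar z|^2.$$

Given the data, (E1) implies $\mathbb E|\hat\varepsilon-\varepsilon^I|^2\le5dH$. Since $\mathbb E\hat R^2\le dHR^2$, the claim follows. ∎

### A.8 Proof of Theorem 5

Let $d=2r$ and $\sigma=\gamma/\sqrt2$. Take $s_1=\sigma(x,x')$ with $x,x'$ independent standard Gaussians in $\mathbb R^r$, and $s_2=a_1$. For each orthant $o$ of $\mathbb R^r$, draw an independent Haar orthogonal matrix $O_o$. The demonstrator plays $a_0=0$ and $a_1=(\sigma O_{o(x)}x',0)$, where $o(x)$ is the orthant containing $x$.

For fixed matrices, each of $s_1,s_2$ is a centered Gaussian with covariance at most $\sigma^2I$. Cauchy–Schwarz gives Assumption 1 with zero intended path.

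Let $S_o=\{(v,v',O_ov',0):v\in o,\ v'\in\mathbb R^r\}$. The cost is

$$\min\{1,\operatorname{dist}((s_1,s_2),\textstyle\bigcup_oS_o)\}/\sqrt2,$$

which is zero for the demonstrator. Put $\tau=\sigma\sqrt r/16$. From now on, $x,x'$ denote the rollout's noise.

*Orthants seen in the data.* Being within $\tau$ of $S_o$ requires $\operatorname{dist}(x,o)^2\le r/256$. Since $\mathbb Ee^{-12\operatorname{dist}(x,o)^2}=0.6^r$, this has probability at most $0.7^r$. At most $n\le2^{r/4}$ orthants are seen.

*Unseen orthants.* Being within $\tau$ of $S_o$ requires $\sigma O_ox'$ to lie within $2\tau$ of the first half of $\hat a_1$. The matrix $O_o$ is independent of the rollout.

If $|x'|\ge\sqrt r/2$, this asks a uniform point of a sphere to lie in a ball of at most a quarter of the sphere's radius. The intersection is a cap smaller than a hemisphere, with relative base radius at most $1/4$. Its measure is therefore at most $4^{1-r}$. There are at most $2^r$ such orthants.

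The rollout is thus within $\tau$ of $\bigcup_oS_o$ with probability at most

$$2^{r/4}\,0.7^r+2^r4^{1-r}+\Pr(|x'|<\sqrt r/2).$$

This is below $1/2$ for large $d$. Some fixed choice of the matrices therefore gives regret at least $\tau/(2\sqrt2)=c\gamma\sqrt d$. ∎
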